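# Global Approximation of Multimarginal Gromov–Wasserstein Alignment, with a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multimarginal Gromov–Wasserstein (MGW) alignment matches $k$ metric measure spaces at once. On the full cost graph, it is equivalent to computing their Gromov–Wasserstein barycenter. For spaces with $n$ points this is a nonconvex program in $n^k$ variables, and the available solvers are local. We determine the complexity of solving it globally to a fixed additive accuracy. For arbitrary spaces of bounded diameter, we give an algorithm with running time $k\cdot n^{O(\log^2 n)}$. Under the randomized Exponential Time Hypothesis, the exponent $\log^2 n$ cannot be lowered to $(\log n)^{2-\eta}$ for any $\eta>0$. With entropic regularization $\epsilon$ per marginal, the time becomes $k\cdot\mathrm{poly}(n)\cdot 2^{O(\epsilon^{-3})}$, and the power $3$ is optimal. For Euclidean point clouds, the time is linear in $k$ and polynomial in $n$ and the dimension, even without regularization.

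## 1 Introduction

Gromov–Wasserstein (GW) alignment [2] compares datasets that share no ambient space, such as graphs or shapes, through their internal distances. Its multimarginal version [4] aligns a whole collection consistently. Let $(\mathcal X_i,\mathsf d_i,\mu_i)$, $i=1,\dots,k$, be metric measure (mm) spaces with at most $n$ points and diameter at most $1$, and write $D_i=\mathsf d_i^2$. For $\epsilon\ge0$, the problem on the full cost graph is

$$
\mathsf{MGW}_\epsilon:=\min_{\pi\in\Pi(\mu_1,\dots,\mu_k)}\Phi_\epsilon(\pi),\qquad 
\Phi_\epsilon(\pi):=\int\Delta\,d\pi\otimes\pi+\frac{\epsilon}{k}\,\mathsf{KL}\big(\pi\,\|\otimes_i\mu_i\big), \tag{1}
$$

where $\Pi$ is the set of couplings and

$$
\Delta(\mathbf x,\mathbf x'):=\frac1{k^2}\sum_{i<j}\big(D_i(x_i,x_i')-D_j(x_j,x_j')\big)^2 .
$$

Two obstacles meet in (1): the plan has $n^k$ entries, and the objective is not convex. Tsur, Goldfeld, Greenewald and Permuter [1] propose neural estimators to address the first. For Euclidean spaces, they write entropic MGW as an infimum of entropic multimarginal optimal transport (EMOT) problems, and alternate between the transport problem and a family of auxiliary matrices. Objective (1) is theirs with regularization $k\epsilon$, divided by $k^2$.

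Alternation does not remove the second obstacle. If every $\mu_i$ is uniform on $\{\pm\frac12\}$, the independent coupling with zero matrices is a fixed point. Its value is $\frac14(1-\frac1k)$, whereas the optimum is at most $\epsilon\log2$. This leaves a basic question: can many spaces be aligned near-optimally without paying exponentially in their number, and at what cost?

### 1.1 Contributions

We answer this question for arbitrary finite mm spaces.

Theorem 3.1 gives a randomized algorithm that returns a coupling within any fixed $\delta>0$ of the global optimum, together with a barycenter. Its running time is
$$k\cdot\mathrm{poly}(n)\cdot\exp\big(O(h^2\min\{k,h\})\big),\qquad h\asymp1+\min\{\log n,1/\epsilon\}.$$
Without regularization, the exponent thus grows linearly with the number of marginals until $k\approx\log n$, and then stops growing.

Theorem 3.2 shows that this behavior is inherent, under the randomized Exponential Time Hypothesis (ETH). GW barycenters require time $n^{(\log n)^{2-o(1)}}$. They are therefore strictly harder than the GW distance between two spaces, for which $n^{O(\log n)}$ suffices.

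Proposition 4.1 treats the Euclidean problem of [1]. It gives an approximation scheme with running time $k\,(\mathrm{poly}(n,d)+2^{\mathrm{poly}(1/\delta)})$, for every dimension $d$ and every $\epsilon\ge0$.

### 1.2 Related Work

GW barycenters were introduced in [3] and related to MGW in [4]. They are computed by alternating, fixed-point or gradient methods [3, 4, 5, 9], or replaced by tractable surrogates [10]. For two Euclidean spaces, the variational form of [6] yields convergence guarantees that are global when the regularization is large [7], and [8] gives a global method in low dimension. Wasserstein barycenters, which solve a linear program, are computable in polynomial time in fixed dimension and NP-hard in general [11]. We know of no earlier approximation scheme for MGW or GW barycenters that avoids exponential dependence on $k$.

The closest algorithmic result is the $n^{O(\log n)}$ additive approximation scheme of Arora, Frieze and Kaplan [12] for quadratic assignment, the two-marginal problem. We borrow their idea of linearizing at a guessed sample of the optimum. Applied directly to the joint plan, it is exponential in $k$. We also use the approximation of a mean by a small sample [13] and the stability of strongly convex empirical risk minimization [14]. The new step is to use stability to show that guesses are needed for only $O(\log n)$ marginals.

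Lower bounds of the form $n^{(\log n)^{1-o(1)}}$ come from the birthday repetition of Aaronson, Impagliazzo and Moshkovitz [15]. Parity constraints were used to prove hardness of graph matching in [20]. To gain a second logarithm, we combine these ideas with Shamir's secret sharing [18] over sets with small intersections [21]. Lemma A.4 is a version for couplings of the fact that random graphs are robustly self-ordered [19].

## 2 Background

**Barycenters and gluing.** Let $(\mathcal Z,\lambda)$ be a probability space with a kernel $B:\mathcal Z^2\to[0,1]$. For $\gamma\in\Pi(\lambda,\mu_i)$, set

$$
J_i(\gamma):=\int (D_i-B)^2\,d\gamma\otimes\gamma+\epsilon I(\gamma),\qquad I(\gamma):=\mathsf{KL}(\gamma\|\lambda\otimes\mu_i).
$$

Couplings $\gamma_1,\dots,\gamma_k$ glue to the plan $\pi=\int\otimes_i\gamma_i(\cdot|z)\,d\lambda(z)$. Writing $\bar D=\frac1k\sum_iD_i$, we have pointwise

$$
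\frac1k\sum_i(D_i-B)^2=\Delta+(B-\bar D)^2 . \tag{2}
$$

Together with the convexity of the KL divergence, this gives

$$
\Phi_\epsilon(\pi)\le\frac1k\sum_iJ_i(\gamma_i). \tag{3}
$$

For $\epsilon=0$, the *barycenter objective* of $(\mathcal Z,B,\lambda)$ is $\frac1k\sum_i\min_\gamma J_i(\gamma)$, its average squared GW distance to the inputs. The least possible value is $\mathsf{MGW}_0$. Indeed, (3) gives one inequality, and the product space with kernel $\bar D$ and an optimal plan attains equality.

**Information per marginal.** We assume that each $\mu_i$ has full support, and put

$$h:=\max\{1,\min\{\log n,4/\epsilon\}\}.$$

The *reference law* $\sigma_i$ is uniform on $\mathcal X_i$ if $\log n\le4/\epsilon$, and is $\mu_i$ otherwise. For a set of indices $A$, write $\sigma_A=\otimes_{i\in A}\sigma_i$. Running times count arithmetic operations, including $\exp$ and $\log$.

## 3 Global Approximation of MGW

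Fix $\delta\in(0,1)$ and set

$$
r=\lceil1/\delta\rceil,\quad H=(r+1)h,\quad\beta=H/\delta,\quad m=\lceil H/\delta^2\rceil,\quad M=\lceil e^{mH}m/\delta\rceil .
$$

The algorithm takes the points and distances of the barycenter from $r$ random marginals. Only the weights $\lambda$ remain unknown, but there are up to $n^r$ of them, and the objective is not convex in them.

To restore convexity, we bound quadratic forms from above. Let $\mathcal W$ be a finite set with a fully supported law $\sigma$, and let $L:\mathcal W^2\to[0,1]$. Write $L\gamma=\int L(\cdot,w)\,d\gamma(w)$. A *sketch* is a tuple $a\in\mathcal W^m$, and $\hat a$ is its empirical measure. Define

$$
U_a(\gamma):=\langle\gamma,L\hat a\rangle+\frac1\beta\log\int e^{\beta(L\gamma-L\hat a)}d\sigma+\frac1\beta\mathsf{KL}(\gamma\|\sigma). \tag{4}
$$

This function is convex and dominates $\langle\gamma,L\gamma\rangle$. It is nearly tight at a law of bounded density when $a$ is sampled from that law (Lemma A.2).

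Given a set $R$ of $r$ marginals, let $\mathcal Z=\prod_{j\in R}\mathcal X_j$ and $B=\frac1r\sum_{j\in R}D_j$. Then $\sqrt B$ is a metric on $\mathcal Z$. Let $U_{i,a}$ be (4) with $\mathcal W=\mathcal Z\times\mathcal X_i$, $\sigma=\sigma_R\otimes\sigma_i$ and $L=(D_i-B)^2$, and set

$$
F_{i,a}(\lambda):=\min_{\gamma\in\Pi(\lambda,\mu_i)}\big\{U_{i,a}(\gamma)+\epsilon I(\gamma)\big\}. \tag{5}
$$

A *list for $i$* consists of $M$ independent sketches drawn from $(\sigma_R\otimes\sigma_i)^{\otimes m}$.

> **Algorithm 1** (for $k\ge r^2$ and $k>m$; smaller $k$ is treated in Section A.1)
>
> 1. Choose a uniformly random $r$-subset $R$, and form $\mathcal Z$ and $B$.
> 2. Draw independent uniform indices $i_1,\dots,i_m$, and a list for each.
> 3. For each way of selecting one sketch $a_s$ from every list, compute the minimizer $\lambda$ of $\frac1m\sum_sF_{i_s,a_s}$. These are the *candidates*.
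> 4. Draw a fresh list for every $i\le k$. For each candidate $\lambda$, consider $\lambda\otimes\mu_i$ and the minimizers in (5) for the sketches in this list. Let $\gamma_i$ be the one with the least $J_i$.
> 5. Return the candidate with the least score $V=\frac1k\sum_iJ_i(\gamma_i)$, and its glued plan $\hat\pi$.

### 3.1 Performance Guarantees

**Theorem 3.1 (Approximation scheme).** *For every $\epsilon\ge0$ and $\delta\in(0,1)$, a randomized algorithm with running time*

$$
k\cdot n^{O(\delta^{-2})}\cdot\exp\Big(O\big(\delta^{-7}h^2\min\{k,h\}\big)\Big)
$$

*returns a number $V$ and a coupling $\hat\pi$, given as a mixture of $n^{O(\delta^{-2})}$ product measures, such that with probability at least $2/3$,*

$$
\mathsf{MGW}_\epsilon\le\Phi_\epsilon(\hat\pi)\le V\le\mathsf{MGW}_\epsilon+\delta .
$$

*For $\epsilon=0$, it also returns a space whose barycenter objective is at most $V$. The result holds for arbitrary symmetric kernels $D_i$ with values in $[0,1]$.*

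The first two inequalities always hold, so repetition raises the success probability. The theorem is proven in Section A.1. The idea is that, once each marginal is paired with a good sketch, finding $\lambda$ is a stochastic convex program whose data points are the marginals. The last term of (4) makes this program strongly convex. Hence $m=O_\delta(h)$ data points suffice, however large $k$ is.

**Remark (Reading few marginals).** Each score is an average of $k$ numbers in $[0,1]$. By Hoeffding's inequality and a union bound, $O(\delta^{-9}h^3)$ random marginals estimate all scores to within $\delta$. A near-optimal barycenter of any number of $n$-point spaces can therefore be found by inspecting $O_\delta(\log^3n)$ of them.

### 3.2 Computational Complexity of MGW

The exponent $h^3$ arises because the algorithm guesses about $h$ bits for each of $h$ sample points in each of $h$ marginals. All three factors are necessary. By ETH we mean that no bounded-error randomized algorithm decides 3SAT in time subexponential in the number of variables.

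**Theorem 3.2 (Matching lower bound).** *There is an absolute constant $\delta_0>0$ such that, under ETH, the following hold for all $\alpha\in(0,1]$ and $\eta\in(0,1)$.*

1. *No randomized algorithm approximates $\mathsf{MGW}_0$ to within $\delta_0$, on all inputs with $k\le(\log n)^\alpha$, in time $n^{O((\log n)^{1+\alpha-\eta})}$.*
2. *No randomized algorithm approximates $\mathsf{MGW}_\epsilon$ to within $\delta_0/2$, for all $\epsilon>0$, in time $\mathrm{poly}(n,k)\exp(O(\epsilon^{-3+\eta}))$.*

| Input | Upper bound | Lower bound under ETH |
|---|---|---|
| $k\le(\log n)^\alpha$, $\epsilon=0$ | $n^{O((\log n)^{1+\alpha})}$ | $n^{(\log n)^{1+\alpha-o(1)}}$ |
| Any $k$, $\epsilon=0$ | $k\,n^{O(\log^2n)}$ | $n^{(\log n)^{2-o(1)}}$ |
| Any $k$, $\epsilon>0$ | $k\,\mathrm{poly}(n)\,2^{O(\epsilon^{-3})}$ | $2^{\epsilon^{-3+o(1)}}$ |
| Euclidean, any $k$, $\epsilon\ge0$ | $k\,\mathrm{poly}(n,d)$ | |

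*Table 1: Complexity at a small fixed accuracy.*

The proof, in Section A.2, stores about $\log^2n$ Boolean variables in the alignment of each marginal. The difficulty is to check a constraint between two particular marginals. Each marginal interacts only with the average $\bar D$, and its law must be written down without knowing the solution. We pass messages through the barycenter in secret-shared form. The intended recipients read a message robustly, while its value has no effect on the law of any other marginal.

## 4 Euclidean Multimarginal Gromov–Wasserstein

Squared Euclidean distances can be compressed to a number of points that depends only on the accuracy. This removes the quasi-polynomial factor in the setting of [1].

**Proposition 4.1 (Euclidean spaces).** *Let $\mathcal X_i\subset\mathbb R^{d_i}$ with $d_i\le d$. For every $\epsilon\ge0$, a coupling with $\Phi_\epsilon(\hat\pi)\le\mathsf{MGW}_\epsilon+\delta$ can be found, with probability at least $2/3$, in time $k\,(\mathrm{poly}(n,d)+2^{\mathrm{poly}(1/\delta)})$. Neither polynomial depends on $\epsilon$, and the first does not depend on $\delta$.*

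The proof is given in Section A.3.

## 5 Conclusion

Multimarginal GW alignment and GW barycenters can be approximated globally in time linear in the number of spaces. At a small fixed accuracy, the remaining cost is $\exp(h^{3+o(1)})$, where $h$ is the smaller of $\log n$ and $1/\epsilon$. Under ETH, the power $3$ cannot be improved.

These are worst-case results. The dependence on $\delta$ is not optimized, and Algorithm 1 is not practical as stated. The optimal dependence on $\delta$, and the complexity on general sparse cost graphs, remain open.

## References

[1] D. Tsur, Z. Goldfeld, K. Greenewald, H. Permuter. Neural estimation for scaling entropic multimarginal optimal transport. arXiv:2506.00573, 2025.

[2] F. Mémoli. Gromov–Wasserstein distances and the metric approach to object matching. *Found. Comput. Math.*, 2011.

[3] G. Peyré, M. Cuturi, J. Solomon. Gromov–Wasserstein averaging of kernel and distance matrices. *ICML*, 2016.

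[4] F. Beier, R. Beinert, G. Steidl. Multi-marginal Gromov–Wasserstein transport and barycentres. *Inf. Inference*, 2023.

[5] F. Beier, R. Beinert. Tangential fixpoint iterations for Gromov–Wasserstein barycenters. *SIAM J. Imaging Sci.*, 2025.

[6] Z. Zhang, Z. Goldfeld, Y. Mroueh, B. Sriperumbudur. Gromov–Wasserstein distances: entropic regularization, duality and sample complexity. *Ann. Statist.*, 2024.

[7] G. Rioux, Z. Goldfeld, K. Kato. Entropic Gromov–Wasserstein distances: stability and algorithms. *JMLR*, 2024.

[8] M. Ryner, J. Kronqvist, J. Karlsson. Globally solving the Gromov–Wasserstein problem for point clouds in low dimensional Euclidean spaces. *NeurIPS*, 2023.

[9] G. Houry, J. Feydy, F.-X. Vialard. Gromov–Wasserstein at scale, beyond squared norms. arXiv:2602.06658, 2026.

[10] F. Steinkamp, L.-A. Rodríguez, J. V. Otte, A. Munk. Gromov–Wasserstein barycenter surrogates: statistical methodology, distributional limits and applications. arXiv:2609.11670, 2026.

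[11] J. Altschuler, E. Boix-Adserà. Wasserstein barycenters can be computed in polynomial time in fixed dimension, *JMLR*, 2021; Wasserstein barycenters are NP-hard to compute, *SIAM J. Math. Data Sci.*, 2022.

[12] S. Arora, A. Frieze, H. Kaplan. A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. *Math. Program.*, 2002.

[13] M. Inaba, N. Katoh, H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. *SoCG*, 1994.

[14] O. Bousquet, A. Elisseeff. Stability and generalization, *JMLR*, 2002; S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Stochastic convex optimization, *COLT*, 2009.

[15] S. Aaronson, R. Impagliazzo, D. Moshkovitz. AM with multiple Merlins. *CCC*, 2014.

[16] D. Moshkovitz, R. Raz. Two-query PCP with subconstant error. *J. ACM*, 2010.

[17] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.

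[18] A. Shamir. How to share a secret. *Commun. ACM*, 1979.

[19] O. Goldreich, A. Wigderson. Robustly self-ordered graphs: constructions and applications to property testing. *TheoretiCS*, 2022.

[20] R. O'Donnell, J. Wright, C. Wu, Y. Zhou. Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs. *SODA*, 2014.

[21] N. Nisan, A. Wigderson. Hardness vs randomness. *JCSS*, 1994.

# Supplementary Material

## A Proofs

### A.1 Proof of Theorem 3.1

Let $\pi^\star$ minimize (1) and let $X\sim\pi^\star$. Given $R$, let $\lambda^\star$ be the law of $X_R$. For $i\notin R$, let $\gamma_i^\star$ be the law of $(X_R,X_i)$. For $i\in R$, let $\gamma_i^\star=\lambda^\star\otimes\mu_i$. We use three lemmas, proven in Sections A.4–A.6.

**Lemma A.1 (Few marginals supply the geometry).** *Every marginal of $\pi^\star$ satisfies $\pi^\star_A\le e^{h|A|}\sigma_A$. In particular, $\gamma_i^\star\le e^H\sigma_R\otimes\sigma_i$ for every $i$. If $R$ is a uniform $r$-subset and $r<k$, then*
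$$
\mathbb E\,\frac1k\sum_iJ_i(\gamma_i^\star)\le\mathsf{MGW}_\epsilon+\frac1r+\frac rk .
$$

**Lemma A.2 (Convex upper bound).** *For every sketch $a$, the function $U_a$ is convex and $U_a(\gamma)\ge\langle\gamma,L\gamma\rangle$. If $\gamma\le e^H\sigma$ and $a\sim\gamma^{\otimes m}$, then $\mathbb E\,U_a(\gamma)\le\langle\gamma,L\gamma\rangle+2\delta$.*

**Lemma A.3 (Few marginals supply the weights).** *Fix any distribution on pairs $(i,a)$, and let $\bar F=\mathbb E\,F_{i,a}$. Let $S$ consist of $m$ independent pairs from this distribution, and let $\lambda_S$ minimize their average $F_S$. Then $\mathbb E\,\bar F(\lambda_S)\le\min\bar F+2\delta$.*

**Large $k$.** Suppose that $k\ge r^2$ and $k>m$, and condition on $R$. Apply Lemma A.3 with $i$ uniform and $a\sim(\gamma_i^\star)^{\otimes m}$. Since $\gamma_i^\star\in\Pi(\lambda^\star,\mu_i)$, Lemmas A.1 and A.2 give

$$
\mathbb E\,\bar F(\lambda_S)\le\bar F(\lambda^\star)+2\delta\le\frac1k\sum_iJ_i(\gamma_i^\star)+4\delta. \tag{6}
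$$

The algorithm cannot sample from $\gamma_i^\star$, but its lists contain such samples. For the analysis, extend each list for $i$ to an infinite i.i.d. sequence. Mark each sketch $a$ independently with probability

$$
\frac{(\gamma_i^\star)^{\otimes m}(a)}{e^{mH}(\sigma_R\otimes\sigma_i)^{\otimes m}(a)}\le1 .
$$

The first marked sketch has law $(\gamma_i^\star)^{\otimes m}$. It lies outside the first $M$ entries with probability at most $e^{-m/\delta}\le\delta/m$. In that case, say that the list *fails*.

Let $S$ consist of the indices of Step 2 with their first marked sketches. With probability at least $1-\delta$, none of these lists fails, and then $\lambda_S$ is a candidate. If the fresh list for $i$ does not fail and $a$ is its first marked sketch, Lemma A.2 shows that the coupling selected for $\lambda_S$ has $J_i(\gamma_i)\le F_{i,a}(\lambda_S)$.

In every case $J_i(\gamma_i)\le1$, because the product coupling is an option. Also $F_{i,a}\ge0$. Therefore $\mathbb E V\le\mathbb E\bar F(\lambda_S)+2\delta$. Averaging over $R$ and using (6) and Lemma A.1 yields

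$$
\mathbb E V\le\mathsf{MGW}_\epsilon+8\delta. \tag{7}
$$

**Intermediate $k$.** If $r^2\le k\le m$, use each marginal exactly once in Step 2, and reuse its list in Step 4. With probability at least $1-\delta$ no list fails, and then $V\le F_S(\lambda_S)\le F_S(\lambda^\star)$. Lemmas A.1 and A.2 again give (7).

**Small $k$.** If $k<r^2$, apply (4) with $\mathcal W=\prod_i\mathcal X_i$, $\sigma=\otimes_i\sigma_i$ and $L=\Delta$. Take $H=kh$, and define $\beta,m,M$ from $H$ as before. For each sketch in one list, minimize $U_a(\pi)+\frac\epsilon k\mathsf{KL}(\pi\|\otimes_i\mu_i)$ over couplings. Return the best of these plans and the product coupling, with $V=\Phi_\epsilon(\hat\pi)$. The marking argument, applied to $\pi^\star\le e^H\sigma$, gives (7). The barycenter is $(\mathcal W,\bar D,\hat\pi)$.

**Accuracy and running time.** We always have $V\ge\Phi_\epsilon(\hat\pi)\ge\mathsf{MGW}_\epsilon$, by (3) in the first two cases. Markov's inequality and (7) give error $O(\delta)$ with probability $2/3$. Rescaling $\delta$ gives the claim.

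Every optimization is a convex program with linear constraints. In Step 3, its variables are $\lambda$ and the couplings in (5). The ellipsoid method solves these programs to accuracy $\delta^2/\beta$ in time $n^{O(\delta^{-2})}\mathrm{poly}(m)$. By (12) below, this moves $\lambda_S$ by at most $\delta$ in total variation. Section A.6 also shows that $\bar F-F_S$ is $4$-Lipschitz, so the additional error is $O(\delta)$.

For $k\ge r^2$, there are $M^{\min\{k,m\}}$ candidates, each requiring $kM+1$ programs. Here $m=O(\delta^{-3}h)$ and $\log M=O(\delta^{-4}h^2)$. For $k<r^2$, there are $M=\exp(O(\delta^{-6}h^2))$ programs. Both counts give the stated bound. $\square$

### A.2 Proof of Theorem 3.2

We use the following result of Moshkovitz and Raz [16]. A 3SAT formula of size $s$ can be reduced in polynomial time to $s^{1+o(1)}$ equations $x+x'+x''=c$ over $\mathbb F_2$. If the formula is satisfiable (YES), a $1-o(1)$ fraction of the equations can be satisfied. Otherwise (NO), at most a $\frac12+o(1)$ fraction can.

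Write $N/3$ for the number of equations. By the sparsification lemma [17], ETH rules out distinguishing the two cases in time $\exp(N^{1-\Omega(1)})$. Throughout, $N$ is large and implied constants are absolute.

**Step 1: Arranging the constraints.** At most $N^{3/4}$ variables occur more than $N^{1/4}$ times. Enumerate their values, and run the construction below for each choice.

Each equation becomes a *left node* holding two bits $e_1,e_2$. Each remaining variable becomes a *right node*. The equation is replaced by the constraints
$$e_1=x,\qquad e_2=x',\qquad e_1+e_2=x''+c.$$
An occurrence whose value was enumerated is replaced by that value. Two occurrences of one variable in the same equation are replaced by zeros. Each constraint affected by these replacements is attached to a fresh dummy right node. We obtain $N$ constraints, no two on the same pair of nodes, with at most $N^{1/4}$ on any node.

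Set $\ell=\lceil N^{1/(2+\alpha)}\rceil$ and $\kappa=400\lceil\ell^\alpha\rceil$, so that $400N\le\kappa\ell^2=O(N)$. Create $\kappa$ *left rows* and $\kappa$ *right rows*, each with $\ell$ blocks. Send each node independently to a uniform row on its side and a uniform block in that row. A constraint whose left and right block indices are $p,p'$ belongs to the *column* $u=(p,p')$.

Two constraints *collide* if they share a column and a row. Constraints with no common node collide with probability at most $2/(\kappa\ell^2)$. Those with a common node collide with probability at most $1/\ell$. Since $\ell\ge N^{1/3}$, each constraint is in a collision with probability at most $\frac1{200}+o(1)$.

By Markov's and Chernoff's inequalities, with probability at least $\frac12$, at most $N/20$ constraints collide and every block receives at most $\ell$ nodes. Repeat until this happens, and delete the colliding constraints.

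Block $p$ of row $i$ is now a string $\xi_{i,p}\in\mathbb F_2^{2\ell}$. Each constraint has the form

$$
f(\xi_{i,p})+f'(\xi_{j,p'})=c, \tag{8}
$$

with linear forms $f\ne0$ and $f'$. A row takes part in at most one constraint per column. In the YES case, for some enumerated choice, an assignment violates only $o(N)$ constraints. In the NO case, every assignment violates at least $(\frac16-\frac1{20}-o(1))N\ge N/10$.

**Step 2: The probability spaces.** Add a *reference row* $i^\circ$ for each left row $i$. The $k=3\kappa$ rows will be the marginals.

Each column has $2\kappa$ one-bit *secrets*, named $(i,1)$ and $(i,2)$ for left rows $i$. If the column contains the constraint (8), then rows $i$ and $j$ *own* $(i,1)$, and rows $j$ and $i^\circ$ own $(i,2)$. The remaining secrets have no owners.

Let $w=O(\log\kappa)$ be a sufficiently large multiple of $12$. Give each secret name a word in $[12]^w$, so that these words and the twelve constant words pairwise agree in at most $w/6$ positions. Random words have this property with probability at least $\frac12$, by Hoeffding's inequality, and it can be checked. Assign the constant words to the rows in equal numbers.

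A *slot* is an element of $[12]\times[w]$. A word $\omega$ determines the $w$ slots $(\omega(t),t)$. In a given column, a row *sees* the slots of its constant word and of the secrets it owns. Since it owns at most two secrets:

- **(P1)** Every slot is seen by at least $k/12$ rows.
- **(P2)** A row sees at most $w/2$ slots of any secret it does not own.

Fix a binary field $\mathbb F$ with $w<|\mathbb F|\le2w$, and distinct nonzero elements $a_1,\dots,a_w$. A *content* of a slot consists of one element of $\mathbb F$, called a share, for each secret whose word passes through that slot. Let $G=O(\ell\log\ell)$ bound both $4\ell$ and the bit length of a content. Shorter strings are padded with zeros when taking inner products in $\mathbb F_2^G$.

A *label* consists of a type $\mathrm A$ or $\mathrm B$, a column $u$, and a *query* $(\tau,b,v)$, where $\tau\in[4]$, $b$ is a slot and $v\in\mathbb F_2^G$. Let $\Theta$ be the set of labels. A point of $\mathcal X_i$ is a label together with the following data.

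- **Type B.** An arbitrary vector $z\in\mathbb F_2^\ell$.
- **Type A.** A string $y\in\mathbb F_2^{2\ell}$ for a left row, a string $y'\in\mathbb F_2^{2\ell}$ for a right row, or both for a reference row. In addition, a content for every slot that the row sees in column $u$.

Type A points must satisfy two conditions. First, the $w$ shares of each owned secret are the values at $a_1,\dots,a_w$ of a polynomial of degree at most $w/2$ with constant term in $\{0,1\}$. This constant term is the row's *reading* of the secret. Second, if the row serves the constraint (8) in column $u$, its readings $s_1$ of $(i,1)$ and $s_2$ of $(i,2)$ obey

$$
\begin{aligned}
\text{row } i:&\quad s_1=f(y),\\
\text{row } j:&\quad s_2=s_1+f'(y'),\\
\text{row } i^\circ:&\quad s_2=f(y)+f'(y')+c .
\end{aligned} \tag{9}
$$

The law $\mu_i$ draws a uniform label, and then a uniform point with that label. We have $\log|\mathcal X_i|=O(\ell\log^2\ell)$. We may therefore take $n=\lceil\exp(\ell\log^3\ell)\rceil$, and then $k\le(\log n)^\alpha$.

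**Step 3: The distances.** Consider a type A point with column $(p,p')$ and a type B point with query $(\tau,b,v)$ and vector $z$, both in row $i$. The query selects a test:

| $\tau$ | Active rows | Test bit |
|---|---|---|
| 1 | left and reference | $\langle y,v\rangle+z[p]$ |
| 2 | right and reference | $\langle y',v\rangle+z[p']$ |
| 3 | reference | $\langle(y,y'),v\rangle$ |
| 4 | those that see $b$ in this column | $\langle\text{content of }b,v\rangle$ |

On this pair of points, in either order, let $T_i=(-1)^{\text{test bit}}$ if the row is active, and $T_i=0$ otherwise. On two points of the same type, every row is inactive. Activity depends only on the row and the two labels.

The next lemma, proven in Section A.7, forces labels to align.

**Lemma A.4 (Rigidity).** *A uniformly random symmetric matrix $K\in\{\pm1\}^{\Theta\times\Theta}$ has the following property with probability $1-e^{-\Omega(|\Theta|)}$. If $(\theta_1,\theta_2)$ and $(\theta_1',\theta_2')$ are independent draws from any coupling of the uniform law on $\Theta$ with itself, then*
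$$
\mathbb P\big(K(\theta_1,\theta_1')\ne K(\theta_2,\theta_2')\big)\ge\tfrac1{32}\,\mathbb P(\theta_1\ne\theta_2).
$$

For points with labels $\theta,\theta'$, put $E_i=K(\theta,\theta')+T_i/10$. Set $D_i=(3+E_i)/5$ for distinct points, and $D_i=0$ on the diagonal. All nonzero values of $\sqrt{D_i}$ lie in $[\frac12,1]$, so it is a metric. The diagonal has probability at most $1/|\Theta|$. Hence, uniformly in $\pi$,

$$
\Phi_0(\pi)=\frac{\Psi(\pi)}{50}+o(1),\qquad\Psi(\pi):=\mathbb E\,(E_i-E_j)^2, \tag{10}
$$

where $i,j$ are independent uniform rows and the kernels are evaluated at independent tuples $\mathbf x,\mathbf x'\sim\pi$.

Let $\Psi_0$ be $\frac1{100}$ times the probability that exactly one of $i,j$ is active at two independent uniform labels. This number can be computed from the instance. Let $q$ be the probability that $x_i$ and $x_j$ have different labels. Say that $i,j$ *conflict* if their labels agree in both tuples, both rows are active, and their test bits differ.

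When the two values of $K$ differ, $(E_i-E_j)^2\ge1.8^2$. By Lemma A.4, this event has probability at least $q/32$. The labels agree in both tuples with probability at least $1-2q$. On that event, $(E_i-E_j)^2$ equals $\frac1{100}$ if exactly one row is active, $\frac4{100}$ in a conflict, and $0$ otherwise. Since $\frac{1.8^2}{32}-\frac2{100}>\frac1{25}$,

$$
\Psi(\pi)-\Psi_0\ge\tfrac1{25}\big(q+\mathbb P(\text{conflict})\big),\qquad\text{with equality if }q=0. \tag{11}
$$

**Step 4: The YES case.** Let $\xi$ violate $o(N)$ constraints, and set $\xi=0$ on reference rows. We construct a coupling. First draw one uniform label, common to all rows.

For type B, draw a uniform $\rho''\in\mathbb F_2^\ell$ and put $z_i[p]=\langle\xi_{i,p},v\rangle+\rho''[p]$ for every $p$. Each $z_i$ is uniform, as required.

For type A with column $(p,p')$, draw independent uniform $\rho,\rho'\in\mathbb F_2^{2\ell}$. Left rows receive $y_i=\xi_{i,p}+\rho$, right rows receive $y_j'=\xi_{j,p'}+\rho'$, and reference rows receive $(\rho,\rho')$. For each constraint in the column, give its secrets the values $s_1=f(y_i)$ and $s_2=s_1+f'(y_j')$. Give all other secrets the value $0$.

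Share each secret using an independent uniform polynomial of degree at most $w/2$ with that constant term. Each row takes the contents of the slots it sees. There is one exception: the reference row of a violated constraint draws an independent point from its own law, conditioned on the label.

We check the marginals. The strings and owned secrets of a non-exceptional row are uniform subject to its relation in (9), if it has one. For a right row, this uses $f\ne0$, which makes $s_1$ uniform and independent of $y_j'$. For a reference row, it uses that the constraint is satisfied. Given the values of all strings and secrets, the owned polynomials are uniform. By (P2), all other shares seen by the row are independent and uniform. Thus row $i$ has law $\mu_i$.

Non-exceptional rows never conflict. In test 1 all their bits equal $\langle\rho,v\rangle+\rho''[p]$, and test 2 is analogous. In tests 3 and 4 they hold identical data. Only $o(N)$ of the $k\ell^2\ge N$ row–column pairs are exceptional. By (11), $\Psi(\pi)=\Psi_0+o(1)$.

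**Step 5: The NO case.** Suppose that $\Psi(\pi)\le\Psi_0+\zeta$. We show that some assignment violates only $O(\zeta)N$ constraints.

By (11), both $q$ and the conflict probability are $O(\zeta)$. Choose a row $i_0$ whose label differs from that of a random row with probability $O(\zeta)$. In each tuple, replace every point whose label differs from that of $i_0$ by an arbitrary point of the same row with that label. The resulting tuples have a common uniform label, and their conflict probability is still $O(\zeta)$. From now on we use only that their coordinates are valid points.

For each column, draw one tuple conditioned on type A and that column. For each query, independently draw one conditioned on type B and that query. By averaging, we can fix these tuples so that the conflict probability, over a uniform column, query and pair of rows, is $O(\zeta)$. By averaging again, we can fix a reference row $o$ whose conflict probability with a random row is $O(\zeta)$.

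We now discard three sets of row–column pairs, each of density $O(\zeta)$.

*Blocks.* For a left row $i$ and a block index $p$, let
$$\phi_{i,p}(b,v)=z_i(1,b,v)[p]+z_o(1,b,v)[p].$$
Choose $\xi_{i,p}$ so that $(b,v)\mapsto\langle\xi_{i,p},v\rangle$ is closest to $\phi_{i,p}$ in Hamming distance. Distinct strings give functions at relative distance $\frac12$. So if $y_i(u)+y_o(u)\ne\xi_{i,p}$ in a column $u=(p,p')$, then $i$ and $o$ conflict on at least a quarter of the queries with $\tau=1$. Discard these pairs $(i,u)$. Treat right rows in the same way, using test 2.

*References.* Discard $(i^\circ,u)$ if $i^\circ$ and $o$ hold different strings $(y,y')$ in column $u$. Such rows conflict on half the queries with $\tau=3$.

*Slots.* For each column and slot, fix a most common content among the rows that see it. A row holding another content *deviates*. By (P1), it then differs from at least $k/24$ rows, and it conflicts with each of them in test 4 for half the vectors $v$. Deviations therefore have density $O(\zeta)$ among row–column–slot triples. Discard $(i,u)$ if row $i$ deviates in at least $w/4$ of the $12w$ slots.

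Consider a constraint (8) for which none of $(i,u)$, $(j,u)$, $(i^\circ,u)$ was discarded. The two owners of each of its secrets hold polynomials that agree at more than $w/2$ points. These polynomials coincide, and so do the readings. Adding the three relations (9) gives

$$
f(y_i+y_{i^\circ})+f'(y_j'+y_{i^\circ}')=c.
$$

Here $y_i+y_{i^\circ}=\xi_{i,p}$ and $y_j'+y'_{i^\circ}=\xi_{j,p'}$, so $\xi$ satisfies the constraint.

Each discarded pair affects at most one constraint, and there are $k\ell^2=O(N)$ pairs. Hence $\xi$ violates $O(\zeta)N$ constraints. In the NO case, this forces $\zeta\ge\zeta_0$ for an absolute constant $\zeta_0>0$.

**Step 6: Conclusion.** By (10), approximating $\mathsf{MGW}_0$ to within $\delta_0=\zeta_0/200$ distinguishes the two cases. There are at most $2^{N^{3/4}}$ instances, each built in time $\mathrm{poly}(n)$. Taking medians of $O(N)$ runs makes all answers correct with high probability. An algorithm as in part 1 spends

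$$
\exp\big(O((\log n)^{2+\alpha-\eta})\big)=\exp\big(N^{1-\eta/(2+\alpha)+o(1)}\big)
$$

time per instance, which contradicts ETH.

Every coupling satisfies $\mathsf{KL}(\pi\|\otimes_i\mu_i)\le k\log n$. Thus $0\le\mathsf{MGW}_\epsilon-\mathsf{MGW}_0\le\epsilon\log n$. Part 2 follows from part 1 with $\alpha=1$ by taking $\epsilon=\delta_0/(2\log n)$. $\square$

### A.3 Proof of Proposition 4.1

Center $\mu_i$, so that $\|x\|\le1$ on $\mathcal X_i$. Let $t_1\ge t_2\ge\cdots$ be the eigenvalues of its covariance, which sum to at most $1$. Let $P$ project onto the top $s=\lceil\delta^{-2}\rceil$ eigenvectors, with $P$ the identity if $d_i\le s$. Then

$$
\int\big(\langle x,x'\rangle-\langle Px,Px'\rangle\big)^2d\mu_i\otimes\mu_i=\sum_{j>s}t_j^2\le\frac1s .
$$

Partition $\mathcal X_i$ by rounding $\|x\|^2$ to a grid of mesh $\delta$, and $Px$ to a grid of mesh $\delta/\sqrt s$. There are $n'=\exp(O(\delta^{-2}\log(2/\delta)))$ cells.

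Let $\tilde D_i\in[0,1]$ be the conditional mean of $D_i$ on pairs of cells. This is the best $L^2$ approximation that is constant on such pairs. Since $D_i=\|x\|^2+\|x'\|^2-2\langle x,x'\rangle$, we get $\|D_i-\tilde D_i\|_{L^2(\mu_i\otimes\mu_i)}=O(\delta)$. Replacing all $D_i$ by $\tilde D_i$ therefore changes $\Phi_\epsilon(\pi)$ by $O(\delta)$, uniformly in $\pi$.

The new distortion depends only on cells. Pushing a coupling forward to cells does not increase its KL term. Lifting a coupling of cells by the conditional laws of the $\mu_i$, independently, preserves that term. It thus suffices to apply Theorem 3.1 to the $n'$-point instance, lift the result, and rescale $\delta$. $\square$

### A.4 Proof of Lemma A.1

The density bound is immediate when the $\sigma_i$ are uniform. Otherwise $\epsilon>0$ and $\sigma_i=\mu_i$. Compare $\pi^\star$ with $(1-t)\pi^\star+t\pi$, use the convexity of KL, and let $t\downarrow0$. This shows that $\pi^\star$ solves the EMOT problem with regularization $\epsilon$ and cost
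$$c(\mathbf x)=2k\int\Delta(\mathbf x,\mathbf x')\,d\pi^\star(\mathbf x').$$
Its density with respect to $\otimes_i\mu_i$ is therefore $\exp((\sum_i\varphi_i(x_i)-c)/\epsilon)$ for some potentials $\varphi_i$.

Changing one coordinate changes $c$ by at most $2$. The marginal equations then show that each $\varphi_i$ has oscillation at most $2$. So the density changes by a factor of at most $e^{4/\epsilon}$ per coordinate. The density of $\pi_A^\star$ inherits this property and has mean $1$. Hence it is at most $e^{4|A|/\epsilon}$.

For the second claim, sampling without replacement gives $\mathbb E_R(B-\bar D)^2\le1/r$ pointwise. By (2), the distortion terms with $i\notin R$ contribute at most $\int\Delta\,d\pi^\star\otimes\pi^\star+1/r$ in expectation. Each $i\in R$ has $J_i(\gamma_i^\star)\le1$, so these indices contribute at most $r/k$.

Let $I_s$ be the average of the mutual information $I(X_i;X_A)$ over $|A|=s$ and $i\notin A$. This is nondecreasing in $s$. The chain rule in a random order gives

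$$
\mathsf{KL}(\pi^\star\|\otimes_i\mu_i)=\sum_{s=0}^{k-1}I_s\ge(k-r)I_r=\mathbb E_R\sum_{i\notin R}I(\gamma_i^\star).
$$

Adding the three contributions proves the lemma. $\square$

### A.5 Proof of Lemma A.2

The terms of (4) are, respectively, linear, a log-sum-exp of affine functions, and a KL divergence. Hence $U_a$ is convex. The Gibbs variational inequality states that
$$\langle\gamma,g\rangle\le\beta^{-1}\log\int e^{\beta g}d\sigma+\beta^{-1}\mathsf{KL}(\gamma\|\sigma).$$
Taking $g=L\gamma-L\hat a$ gives $U_a(\gamma)\ge\langle\gamma,L\gamma\rangle$.

If $a\sim\gamma^{\otimes m}$, then $L\hat a(w)$ is an average of $m$ independent $[0,1]$-valued variables with mean $L\gamma(w)$. Hoeffding's lemma gives $\mathbb E\,e^{\beta(L\gamma-L\hat a)(w)}\le e^{\beta^2/(8m)}$. By Jensen's inequality and $\mathsf{KL}(\gamma\|\sigma)\le H$,

$$
\mathbb E\,U_a(\gamma)\le\langle\gamma,L\gamma\rangle+\frac\beta{8m}+\frac H\beta\le\langle\gamma,L\gamma\rangle+2\delta.\qquad\square
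$$

### A.6 Proof of Lemma A.3

For $\gamma\in\Pi(\lambda,\mu_i)$,

$$
\mathsf{KL}(\gamma\|\sigma_R\otimes\sigma_i)=I(\gamma)+\mathsf{KL}(\lambda\|\sigma_R)+\mathsf{KL}(\mu_i\|\sigma_i).
$$

Thus $F_{i,a}=g_{i,a}+\beta^{-1}\mathsf{KL}(\cdot\|\sigma_R)$. Up to a constant, $g_{i,a}(\lambda)$ is the minimum over $\gamma$ of the first two terms of (4) plus $(\epsilon+\beta^{-1})I(\gamma)$. This objective is jointly convex in $(\lambda,\gamma)$ and the constraints are linear, so $g_{i,a}$ is convex.

We claim that $g_{i,a}$ is $2$-Lipschitz in total variation. Let $t=\mathsf{TV}(\lambda,\lambda')>0$, $\lambda_0=\lambda\wedge\lambda'$ and $\gamma\in\Pi(\lambda,\mu_i)$. Define

$$
\nu=\frac1t\sum_z(\lambda-\lambda_0)(z)\,\gamma(\cdot|z),\qquad
\gamma'(z,x)=\lambda_0(z)\gamma(x|z)+(\lambda'-\lambda_0)(z)\,\nu(x).
$$

Then $\gamma'\in\Pi(\lambda',\mu_i)$ and $\mathsf{TV}(\gamma,\gamma')\le t$. Convexity of $\mathsf{KL}(\cdot\|\mu_i)$ gives $I(\gamma')\le I(\gamma)$. Since $0\le L\le1$, each of the first two terms of (4) changes by at most $t$. This proves the claim.

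By Pinsker's inequality, $\mathsf{KL}(\cdot\|\sigma_R)$ is $1$-strongly convex in $\ell^1$. Hence

$$
F_S(\lambda)-F_S(\lambda_S)\ge\frac2\beta\,\mathsf{TV}(\lambda,\lambda_S)^2. \tag{12}
$$

Obtain $S'$ by replacing the first pair of $S$ with an independent pair $(i,a)$, and put $t=\mathsf{TV}(\lambda_S,\lambda_{S'})$. The function $F_S-F_{S'}$ is $(4/m)$-Lipschitz. Adding (12) for $S$ and for $S'$ gives $4t^2/\beta\le4t/m$, so $t\le\beta/m\le\delta$. By exchangeability,

$$
\mathbb E\big[\bar F(\lambda_S)-F_S(\lambda_S)\big]=\mathbb E\big[g_{i,a}(\lambda_S)-g_{i,a}(\lambda_{S'})\big]\le2\delta .
$$

Finally, $\mathbb E F_S(\lambda_S)\le\mathbb E F_S(\lambda)=\bar F(\lambda)$ for every fixed $\lambda$. $\square$

### A.7 Proof of Lemma A.4

Let $Q=|\Theta|$. By Birkhoff's theorem, every coupling is a mixture of permutations. It therefore suffices to prove the following for all permutations $\psi,\psi'$: if $s\ge1$ is the larger of their numbers of moved points, then $K(\theta,\theta')\ne K(\psi\theta,\psi'\theta')$ for at least $sQ/32$ ordered pairs. By symmetry, assume that $\psi$ moves $s$ points.

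Consider the $s(Q-1)$ ordered pairs with $\psi\theta\ne\theta$ and $\theta'\ne\psi\theta$. Each compares two distinct independent entries of $K$, and each entry appears in at most four comparisons. A greedy choice gives at least $s(Q-1)/7\ge sQ/8$ comparisons with no entry in common. Their outcomes are independent fair coins. By Hoeffding's inequality, fewer than $sQ/32$ of them are disagreements with probability at most $e^{-sQ/64}$.

At most $Q^{4s}$ pairs of permutations move at most $s$ points each. The total failure probability is therefore at most $\sum_{s\ge1}Q^{4s}e^{-sQ/64}=e^{-\Omega(Q)}$. $\square$
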